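# Order-embeddings for Isotonic Regression with Logarithmically Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many edges are needed to represent the componentwise ordering of $n$ points by paths in a directed acyclic graph (dag), with added vertices allowed, when the dimension $d$ is proportional to $\log n$. Such order-embeddings underlie Stout's algorithms for multidimensional isotonic regression. For binary variables the worst-case exponent is found for every fixed ratio $d/\lg n>1$. If $\ln n=(h(\delta)-h(2\delta)/2)d$, where $h$ is the entropy function and $0<\delta<1/2$, then the worst case is $4^{\delta d+o(d)}$ edges, and paths of length 2 achieve this iff $\delta\le 1/3$. For real variables and $d=c\ln n$, with $c$ a large constant, the worst case is $n^{2-(6/\pi^2+o(1))/c}$, where the $o(1)$ term vanishes as $c\to\infty$. The lower bounds allow paths of any length. The upper bounds concern size, not construction time.

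**Keywords:** isotonic regression, multidimensional ordering, order-embedding, rendezvous graph, lower bound

## 1 Introduction

For $x,y\in\mathbb R^d$ write $x\le y$ if $x_j\le y_j$ for every $j$, and $x\prec y$ if also $x\ne y$. A function $g$ on a finite set $V\subset\mathbb R^d$ is *isotonic* if $g(x)\le g(y)$ whenever $x\prec y$. An *isotonic regression* of weighted data on $V$ is an isotonic function closest to the data in a given weighted norm.

An *order-embedding* of $V$ is a dag whose vertices include $V$ and which, for distinct $x,y\in V$, has a path from $x$ to $y$ exactly when $x\prec y$. We call it a *rendezvous dag* if every edge joins a point to an added vertex and every pair $x\prec y$ is joined by a path of length 2. The path need not be unique. Once the added vertices are given weight zero, any regression algorithm for dags can be applied, at a cost that depends on the number of edges.

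Stout [14] used this approach for fixed $d$, replacing the $\Theta(n^2)$ edges that $n$ points can require by $O(n\log^{d-1}n)$, or by $O(n\log^d n)$ with paths of length 2. He proved the former optimal for $d=2$, asked about higher dimensions, and noted that the dag shrinks when variables have few values. The constants in these bounds depend on $d$, and the bounds exceed $n^2$ well before $d$ reaches $\lg n$. Yet a million observations of 40 variables already have $d\approx 2\lg n$.

We determine how much any order-embedding can save when $d=\Theta(\log n)$. Section 3 gives general methods for lower and upper bounds. In Section 4 they are shown to give the same exponent for binary variables. For example, the worst case is about $n^{1.41}$ edges when $d=2\lg n$ and about $n^{1.68}$ when $d=4\lg n$. There is a transition at $d\approx 2.178\lg n$: above it rendezvous dags have the optimal exponent, and below it they can be polynomially too large. We also show that, with one unrestricted variable and sufficiently many points, the cost per point grows by a factor of exactly $2/\sqrt3$ per binary variable.

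Section 5 treats real variables. For $d=c\ln n$ and large $c$, the factor that can always be saved over $n^2$ is $n^{(6/\pi^2+o(1))/c}$, and no more. Section 6 discusses what remains open.

## 2 Background

A *biclique* is a pair $(A,B)$ of point sets with $x\le y$ for all $x\in A$, $y\in B$. Its *size* is $|A|+|B|$. One added vertex, with edges from $A$ and to $B$, represents all of its pairs. The two sides share at most one point $z$, in which case we use $(A\setminus\{z\},B)$ and $(\{z\},B\setminus\{z\})$ to avoid a cycle. Thus bicliques of total size $s$ covering all pairs $x\prec y$ give a rendezvous dag with at most $2s$ edges.

We need one standard cover, from multidimensional divide-and-conquer [2]. If $A,B\subset\mathbb R^k$ and $|A|+|B|\le2^\ell$, then the pairs $x\le y$ in $A\times B$ can be covered so that each member of $A$ or $B$ is in at most $\binom{\ell+k}{k}$ bicliques. To do so, sort by the last coordinate, putting $A$ first in ties, and recurse on each half. Then recurse, without that coordinate, on the part of $A$ in the first half and the part of $B$ in the second.

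For fixed $d$, Berman et al. [3] showed that $\Theta(n\log^d n)$ is optimal for paths of length 2, and gave weaker lower bounds for other constant lengths. For $d=c\log n$, Chan's range searching structure [6] answers $n$ dominance queries in $n^{2-1/O(c\log c)}$ time.

For binary variables three upper bounds on embedding size are known, up to factors of $e^{o(d)}$. Listing all pairs gives $n^2$, and using the whole cube gives $2^d$. The third is $n(2/\sqrt3)^d$, from the random covers of Nederlof and Węgrzycki [12] as developed by Alman and Li [1] and Dürr et al. [8]; see also [7]. Alman and Li show that their cover of the cube is optimal among biclique covers, which does not restrict dags with longer paths. These three bounds turn out to be three tangents of the curve found in Section 4.

Our upper bounds rest on the principle that many comparable pairs force a large biclique. For binary variables, versions of this with unspecified constants in the exponent are due to Hunter et al. [9] and, in communication complexity, Bottesch et al. [5]. Here the constants must be exact and both sides of the biclique must be large.

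Entropy $H$ and mutual information $I$ use natural logarithms, and $h(t)=-t\ln t-(1-t)\ln(1-t)$. The chain rule gives

$$I(X;Y)-I(X;Y\mid M)=I(M;X)+I(M;Y)-I(M;X,Y).\tag{1}$$

The lower bounds use a classical argument of Nechiporuk, Mehlhorn and Pippenger (see [10]).

**Lemma 1** *Let $P,Q$ be point sets having $r$ pairs $x\prec y$ in $P\times Q$, and no biclique with $t$ points of $P$ on its lower side and $t$ points of $Q$ on its upper side. Then every order-embedding of $P\cup Q$ has at least $r/t^2$ edges.*

*Proof:* For a vertex $g$, let $P(g)$ be the points of $P$ that reach $g$ and $Q(g)$ the points of $Q$ reached from $g$, allowing paths of length 0. They form a biclique, so one of them has fewer than $t$ points.

Choose a path for each pair $x\prec y$. Charge the pair to the first edge if $|Q(x)|<t$, and otherwise to the last edge if $|P(y)|<t$. In the remaining case $|P(x)|<t\le|P(y)|$, so some edge $(g,g')$ of the path has $|P(g)|<t\le|P(g')|$, and hence $|Q(g')|<t$. Charge that edge. Each edge is charged at most $2(t-1)+(t-1)^2<t^2$ times. □

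## 3 General Bounds

### 3.1 Random Point Sets

**Proposition 2** *Let $m\ge2$, and let $X,Y$ be independent random points of $\mathbb R^d$, neither taking any value with probability above $1/m$. Let $\mathcal X,\mathcal Y$ be Borel sets such that, for every $w\in\mathbb R^d$,*

$$\min\{\Pr(X\in\mathcal X,\ X\le w),\ \Pr(Y\in\mathcal Y,\ w\le Y)\}\le q,$$

*and let $p=\Pr(X\in\mathcal X,\ Y\in\mathcal Y,\ X\prec Y)$. Then there are sets $P,Q$, of at most $m$ points each, which satisfy the hypothesis of Lemma 1 with $r=\Omega((m^2p-1)/\ln^2m)$ and $t=O(mq+d\ln m)$.*

*Proof:* Draw $m$ independent samples of each of $X$ and $Y$, keeping those in $\mathcal X$ and $\mathcal Y$ respectively. Recall that a binomial variable with mean at most $s/6$ reaches $s$ with probability at most $2^{-s}$. Let $s=\lceil6mq+(d+3)\lg m\rceil$ and $t=s+d$.

Suppose there is a biclique with $t$ points on each side. The componentwise maximum $w$ of its lower side is determined by at most $d$ samples. At least $s$ other kept samples of $X$ are below $w$, and at least $s$ kept samples of $Y$ are above it. Given the determining samples, one of these two events has probability at most $2^{-s}$. Hence such a biclique exists with probability at most $m^d2^{-s}\le m^{-3}$.

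By the same tail bound, the probability that some value is drawn more than $7+4\lg m$ times on one side is at most $m^{-3}$. The expected number of kept sample pairs with $x\prec y$ is $m^2p$, and the two bad events contribute at most 1 to it. Choose an outcome avoiding both, with at least $m^2p-1$ pairs, and delete duplicates. □

### 3.2 Adaptive Rendezvous Dags

The construction in [14] uses a predetermined tree in each coordinate. Here the rendezvous in a coordinate is random, and depends on which pairs remain possible after the earlier coordinates.

A *rule* assigns, to each finitely supported distribution of two real numbers $X\le Y$, a jointly distributed *message* $M\in\{1,\dots,K\}$. It also labels each message *settled* or *open*. A message $m$ may be labeled settled only if $x\le y'$ whenever $(x,y,m)$ and $(x',y',m)$ both have positive probability. We require constants $K$, $a\ge0$, $b\ge0$ and $\kappa\ge1$, independent of the distribution, such that

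$$\max\{I(M;Y\mid X),\,I(M;X\mid Y)\}+\kappa\Pr(M\text{ open})\le a+b\rho,\tag{2}$$

where $\rho=I(X;Y)-I(X;Y\mid M)$. The left side measures how much a coordinate increases the number of edges per point. A large increase is permitted only if the message uses up dependence between $X$ and $Y$.

**Proposition 3** *Given a rule satisfying (2), every set $V$ of $n\ge2$ points in $\mathbb R^d$ has a rendezvous dag with at most*

$$\left(n^{1+2b+3e^{-\kappa}}e^{ad}\right)^{1/(1+b)}e^{o(d)}\ln n$$

*edges, where the $o(d)$ term depends only on $d,K,a,b,\kappa$. If no message is open, the term $3e^{-\kappa}$ can be deleted. If $V\subset\{0,1\}^d$, the rule is needed only for $\{0,1\}$-valued $X,Y$.*

*Proof:* Fix $0<\varepsilon<1/2$ and let $d$ be large. Implied constants may depend on $\varepsilon,K,a,b,\kappa$. Let $R$ be any nonempty set of pairs $x\prec y$ from $V$, and let $D$ be the maximum of $|R\cap(A\times B)|/(|A|+|B|)$ over bicliques. With $L=ad+b\ln(n^2/|R|)$, we will show that

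$$1/D=O\!\left(n^{1+3e^{-\kappa}}e^{L+8\varepsilon d}/|R|\right).\tag{3}$$

This suffices. Write the right side as $(r^*/|R|)^{1+b}$, where $r^*$ does not depend on $R$. Cover greedily, letting $R$ be the uncovered pairs and choosing a biclique attaining $D$. Since $D\ge1/2$, the size added per newly covered pair is at most $\min\{2,(r^*/|R|)^{1+b}\}\le2r^*/|R|$. The total is $O(r^*\ln n)$, and $\varepsilon$ is arbitrary.

*The transcript.* Let $(X,Y)$ be uniform on $R$. We generate transcripts $Z_0,\dots,Z_d$, with $Z_0$ empty. At step $j$, apply the rule to the distribution of $(X_j,Y_j)$ given $Z_{j-1}$. This gives probabilities $p(m\mid x_j,y_j)$, from which $M_j$ is drawn using fresh randomness. Suppressing the dependence on $j$ and $Z_{j-1}$, let

$$u(m\mid x_j)=(1-\varepsilon)\Pr(M_j=m\mid X_j=x_j,Z_{j-1})+\varepsilon/K.$$

The *cost* $C_j$ is

$$\ln\left(\varepsilon+\frac{p(M_j\mid X_j,Y_j)}{u(M_j\mid X_j)}\right)+\kappa\,\mathbf 1[M_j\text{ open}],$$

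rounded up to a multiple of $\varepsilon$. Define $u'(m\mid y_j)$ and $C'_j$ symmetrically. The costs are bounded, and $(C_j,C'_j)$ lies in a fixed set of $N=O(1)$ values.

Now toss an independent coin $\sigma_j$, equal to 1 with probability $\tau=d^{-1/2}$. Form $Z_j$ by appending $M_j$ and $\sigma_j$ to $Z_{j-1}$, and also $(C_j,C'_j)$ if $\sigma_j=1$. These occasional disclosures will make both total costs small simultaneously.

*Expected cost.* Let $\rho_j$ be the value of $\rho$ at step $j$, a function of $Z_{j-1}$, and let $\phi_j=a+b\rho_j+4\varepsilon$. Mixing $u$ with the uniform distribution adds at most $2\varepsilon$ to the expected cost. The $\varepsilon$ inside the logarithm adds at most $\varepsilon E[u/p]\le\varepsilon$, and rounding adds at most $\varepsilon$. So (2) gives

$$E[C_j\mid Z_{j-1}]\le\phi_j,\qquad E[C'_j\mid Z_{j-1}]\le\phi_j.$$

Given $Z_{j-1}$, the message $M_j$ has the same information about $(X,Y)$ as about $(X_j,Y_j)$. It has at least as much about $X$ as about $X_j$, and likewise for $Y$. By (1), appending $M_j$ lowers the conditional mutual information of $X$ and $Y$ by at least $E\rho_j$. The coin and disclosure raise it by at most $\tau\ln N$. It starts at $I(X;Y)\le\ln(n^2/|R|)$ and stays nonnegative. Therefore $E\sum\phi_j\le L+5\varepsilon d$.

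We have $0\le\phi_j=O(1)$, by (2) and $\rho_j\le\ln K$. Markov's inequality then shows that $\sum\phi_j\le L+6\varepsilon d$ with probability $\Omega(1)$.

*Concentration.* Write

$$C_j-E[C_j\mid Z_{j-1}]=C_j(1-\sigma_j/\tau)+\bigl(\sigma_jC_j/\tau-E[C_j\mid Z_{j-1}]\bigr).$$

The first terms are martingale differences because $\sigma_j$ is independent of everything generated before it. The second terms are martingale differences for the transcripts because $Z_j$ determines $\sigma_jC_j$. Each of the two sums has variance $O(d/\tau)=o(d^2)$. The same holds for $C'_j$, and $E\sum\sigma_j=\sqrt d$. Hence, with probability $\Omega(1)$,

$$\sum C_j\le L+7\varepsilon d,\qquad \sum C'_j\le L+7\varepsilon d,\qquad \ln N\sum\sigma_j\le\varepsilon d.$$

Call such an outcome $(x,y,z)$ of $(X,Y,Z_d)$ *good*.

*Counting.* For a complete transcript $z$, let $k(z)$ be its number of open messages. Let $U(z\mid x)$ be the product over $j$ of $u(m_j\mid x_j)$, with a further factor $\tau/N$ when $\sigma_j=1$ and $1-\tau$ when $\sigma_j=0$. Undefined factors are taken as 0. Then $\sum_zU(z\mid x)\le1$. Define $U'(z\mid y)$ likewise. For a good outcome,

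$$\Pr(z\mid x,y)\le e^{L+8\varepsilon d}e^{-\kappa k(z)}\min\{U(z\mid x),U'(z\mid y)\}.\tag{4}$$

Let $R_z$ be the bipartite graph of pairs in $R$ which can produce $z$. In each settled coordinate, all its lower endpoints are at most all its upper endpoints. Thus the divide-and-conquer cover, applied to the $k=k(z)$ open coordinates, consists of bicliques in all $d$ coordinates.

With $\ell=\lceil\lg2n\rceil$, it follows that every subgraph of $R_z$ on $s$ vertices has at most $D\binom{\ell+k}{k}s$ edges. Repeatedly removing a vertex of least degree assigns each edge to an endpoint, with at most $2D\binom{\ell+k}{k}$ edges per vertex. Further,

$$\binom{\ell+k}{k}e^{-\kappa k}\le(1-e^{-\kappa})^{-\ell-1}=O(n^{3e^{-\kappa}}),$$

and the left side is 1 when $k=0$. Bound the minimum in (4) by the term for the assigned endpoint, and sum over good outcomes. This gives

$$\Omega(|R|)\le e^{L+8\varepsilon d}\cdot O(Dn^{3e^{-\kappa}})\cdot2n,$$

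which is (3). □

## 4 Binary Variables

For $0\le\delta\le1/2$ let $\alpha(\delta)=h(\delta)-h(2\delta)/2$. Its derivative, $\ln\frac{2(1-\delta)}{1-2\delta}$, increases from $\ln2$ to $\infty$. Hence

$$\Psi(\alpha(\delta))=\delta\ln4$$

defines an increasing, strictly concave function on $[0,\ln2]$, whose slope falls from 2 to 0. The slope is 1 at $\delta=1/3$, where $\Psi(t)-t$ has its unique maximum, $\ln(2/\sqrt3)$. The three previous bounds in Section 2 are the tangents of slopes 2, 1 and 0, so part b) below improves on all of them polynomially whenever $\delta\ne1/3$.

**Theorem 4** *Fix $0<\delta<1/2$, let $d\to\infty$, and let $n=\lfloor e^{\alpha(\delta)d}\rfloor$. Among sets of at most $n$ points in $\{0,1\}^d$,*

*a) some set requires $4^{\delta d}/d^{O(1)}$ edges in every order-embedding;*

*b) every set has an order-embedding with at most $4^{\delta d+o(d)}$ edges, which can be a rendezvous dag if $\delta\le1/3$;*

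*c) if $\delta>1/3$, some set requires $4^{(\delta+\varepsilon)d}$ edges in every rendezvous dag, where $\varepsilon>0$ depends on $\delta$.*

*Proof of a) and c):* Let $k=\lfloor\delta d\rfloor$. Let $X$ be uniform among points with $k$ ones and $Y$ uniform among points with $k$ zeros. For any $w$, one of the disjoint sets $\{j:w_j\ge1\}$ and $\{j:w_j\le0\}$ has at most $d/2$ members. So for $m\le\binom dk$, Proposition 2 applies with $\mathcal X=\mathcal Y=\mathbb R^d$ and

$$q=\binom{\lfloor d/2\rfloor}{k}\Big/\binom dk,\qquad p=\binom{d-k}{k}\Big/\binom dk.$$

Up to factors polynomial in $d$, Stirling's formula gives $q=e^{-\alpha(\delta)d}$ and $p=4^{\delta d}q^2$. Taking $m=\lfloor n/2\rfloor$ gives $t=d^{O(1)}$ and $r\ge4^{\delta d}/d^{O(1)}$, and Lemma 1 proves a).

For c), use $k=\lfloor d/3\rfloor$ and $m=\min\{\lfloor n/2\rfloor,\binom dk\}$ instead. An added vertex with $s$ incident edges serves at most $ts$ pairs of $P\times Q$. A rendezvous dag therefore has at least $r/t\ge m(2/\sqrt3)^d/d^{O(1)}$ edges. If $m=\lfloor n/2\rfloor$, the claim follows from $\alpha(\delta)+\ln(2/\sqrt3)>\Psi(\alpha(\delta))$. Otherwise the bound exceeds $2.18^d$ for large $d$, while $4^{\delta d}<2^d$. □

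Part b) is proven in Section 4.2, using an inequality for a single coordinate.

### 4.1 One Coordinate

**Lemma 5** *For any random bits $X\le Y$ there is a random bit $W$, with $X\le W\le Y$, for which $I(W;Y\mid X)$ and $I(W;X\mid Y)$ have a common value $\phi$. With $J=I(X;Y)$,*

$$I(X;Y\mid W)=0,\qquad I(W;X)=I(W;Y)=J+\phi,$$

$$I(W;X,Y)=J+2\phi\le\Psi(J+\phi).$$

*Proof:* Let $p,q,r$ be the probabilities that $(X,Y)$ is $(0,0)$, $(1,1)$, $(0,1)$. In the last case let $W=1$ with probability $s$. Given $W$, one of $X,Y$ is constant, so $I(X;Y\mid W)=0$. For $r>0$, direct calculation gives

$$I(W;Y\mid X)=r f(p/r,s),\qquad I(W;X\mid Y)=r f(q/r,1-s),$$

where

$$f(t,s)=(1+t)\,h\!\left(\frac{s}{1+t}\right)-h(s)=\int_0^t\!\!\int_0^s\frac{dv\,du}{1+u-v}.$$

The first information vanishes at $s=0$ and the second at $s=1$, so some $s$ makes them equal. If $r=0$ both vanish. The stated identities follow from the chain rule, and only the inequality remains.

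Substituting $u=e^x$ and $v=e^y/(1+e^y)$ changes the integrand to

$$\frac{e^{x+y}}{(1+e^y)(1+e^x+e^{x+y})},$$

which is log-concave. Prékopa's theorem [13] states that integrating out variables preserves log-concavity. Hence $f$ is log-concave as a function of $\ln t$ and $\ln\frac{s}{1-s}$, and so

$$f(t,s)f(t',1-s)\le f(\sqrt{tt'},1/2)^2.$$

Therefore

$$\phi\le G(\sqrt{pq},r),\qquad\text{where}\quad G(t,r)=\int_0^t\ln\frac{r+u}{r/2+u}\,du.$$

Note that $G$ is nondecreasing in both arguments.

Next, expanding the logarithms in $J$ gives

$$J=J(p,q)=\sum_{i\ge2}\frac{(p+q)^i-p^i-q^i}{i(i-1)}.$$

Each numerator is at least $(2^i-2)(pq)^{i/2}$, by the inequality of arithmetic and geometric means, and at most $(2^i-2)((p+q)/2)^i$, by convexity. So $J=J(\delta,\delta)$ for some $\delta$ with $\sqrt{pq}\le\delta\le(p+q)/2$. Thus $\phi\le\phi^*$, where $\phi^*=G(\delta,1-2\delta)$.

Now $J$ and $\phi^*$ are the values in the symmetric case $p=q=\delta$, $s=1/2$. In that case $I(W;X)=\alpha(\delta)$ and $I(W;X,Y)=\delta\ln4$, so $J+2\phi^*=\Psi(J+\phi^*)$. Since $\Psi$ has slope at most 2, lowering $\phi^*$ to $\phi$ gives the inequality. □

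### 4.2 The Embeddings

*Proof of Theorem 4 b):* Let $C+\lambda t$ be the tangent to $\Psi$ at $\alpha(\delta)$. Then $0<\lambda<2$ and $C\ge0$, and it suffices to use $n^\lambda e^{Cd+o(d)}$ edges. By Lemma 5,

$$J+2\phi\le C+\lambda(J+\phi).\tag{5}$$

If $\delta\le1/3$ then $\lambda\ge1$. Use the rule $M=W$, with both messages settled. Here $\rho=J$, so (5) is (2) with $a=C/(2-\lambda)$ and $b=(\lambda-1)/(2-\lambda)$. Proposition 3 gives the required rendezvous dag.

If $\delta>1/3$ then $\lambda<1$. We apply random covers, as in [12], to one group of coordinates at a time, keeping only the vertices that arise from $V$, as in trimmed Möbius inversion [4].

Split the coordinates into $g=O(\sqrt d)$ groups of sizes $k_l\le\lceil\sqrt d\rceil$, and write $x^l$ for the restriction of $x$ to group $l$. The *type* of a pair $x\le y$ records how often $(0,0)$, $(0,1)$ and $(1,1)$ occur in each group. There are $e^{o(d)}$ types, and each type of a pair $x\prec y$ gets its own added vertices. Fix one. Call a point *lower* or *upper* if, in every group, it has the number of ones the type prescribes for $x$ or $y$, respectively.

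Apply Lemma 5 to the frequencies in group $l$, obtaining $W,J_l,\phi_l$. Consider the words of length $k_l$ whose number of ones is the integer nearest $k_l\Pr(W=1)$. Up to factors $d^{O(1)}$, the fraction of them lying between $x^l$ and $y^l$, for a pair of this type, is $e^{-k_l(J_l+2\phi_l)}$. The fraction above $x^l$, or below $y^l$, is $e^{-k_l(J_l+\phi_l)}$.

There are at most $3^{k_l}$ pairs $(x^l,y^l)$. Random sampling therefore gives a set $\mathcal W_l$ of at most $e^{k_l(J_l+2\phi_l)}d^{O(1)}$ such words with one between every pair. Permute the coordinates of $\mathcal W_l$ at random, independently for each $l$. This preserves the covering property. The expected number of its words above a given $x^l$, or below a given $y^l$, is now at most $e^{k_l\phi_l}d^{O(1)}$.

For $0\le i\le g$, let layer $\mathcal L_i$ have one vertex for each distinct word

$$(w^1,\dots,w^i,x^{i+1},\dots,x^g),\qquad x\in V\text{ lower},\quad x^l\le w^l\in\mathcal W_l\ \ (l\le i).$$

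Define $\mathcal L'_i$ in the same way from upper points $y$ and words $w^l\le y^l$. Arrange these as

$$V\to\mathcal L_0\to\dots\to\mathcal L_g\to\mathcal L'_g\to\dots\to\mathcal L'_0\to V.$$

The first, middle and last steps join equal words. A step between indices $i-1$ and $i$ has an edge from $u$ to $v$ when $u\le v$ and they agree outside group $i$.

Every pair of the type is connected. Words never decrease along an edge, and the number of ones strictly increases between visits to $V$, so the union over types is an order-embedding. Each added vertex has $e^{o(d)}$ incident edges, so it remains to count vertices.

Counting all possible words, and then counting by source point, gives

$$|\mathcal L_i|\le\exp\Big(\sum_{l\le i}k_l(J_l+2\phi_l)+\sum_{l>i}k_l\ln2+o(d)\Big),$$

$$E|\mathcal L_i|\le n\exp\Big(\sum_{l\le i}k_l\phi_l+o(d)\Big).$$

Take the geometric mean of these bounds with weights $1-\lambda$ and $\lambda$. For $l\le i$ the coefficient of $k_l$ is at most $C$, by (5). For $l>i$ it is $(1-\lambda)\ln2$, which is at most $C$ because $\Psi(\ln2)=\ln2$. Hence $E|\mathcal L_i|\le n^\lambda e^{Cd+o(d)}$. The same holds for $\mathcal L'_i$, so some choice of permutations gives the required size. □

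Now suppose there is also one unrestricted variable. This is the simplest case of the few-valued setting discussed in [14], whose condensed dag uses $\Omega(2^{d/2})$ edges per point. The upper bound below is essentially the cover of [1, 8, 12] combined with the chains of [14]. The lower bound shows that no order-embedding improves its base.

**Corollary 6** *For $d\to\infty$ and $n\ge1.375^d$, the worst-case number of edges needed to order-embed at most $n$ points of $\mathbb R\times\{0,1\}^d$ is $n(2/\sqrt3)^{d+o(d)}$.*

*Proof:* Take the set in Theorem 4 a) for $\delta=1/3$. It has at most $n_0=(\sqrt3/2^{1/3})^d\le n$ points. Make $\lfloor n/n_0\rfloor$ copies, each with its own first coordinate. Paths for pairs within different copies cannot meet, since a point would then reach one with a smaller first coordinate. So the lower bounds add, and $4^{d/3}/n_0=(2/\sqrt3)^d$.

For the upper bound, consider each type of a pair $x\le y$ of binary parts and each $w\in\mathcal W_1\times\dots\times\mathcal W_g$. Create an entry vertex for each lower point whose binary part is below $w$, and an exit vertex for each upper point whose binary part is above $w$. Join these into a directed path in lexicographic order of the points, with a point's exit before its entry. Add an edge from each point to its entry and from each exit to its point.

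This is an order-embedding. Lemma 5 gives $\phi_l\le\max_t(\Psi(t)-t)=\ln(2/\sqrt3)$, so the expected number of entries and exits per point is at most $(2/\sqrt3)^{d+o(d)}$. □

## 5 Real Variables

For $d=c\ln n$ and large $c$, the bound in Theorem 4 is $n^{2-(1/\ln^2 2+o(1))/c}$. For real variables the constant $1/\ln^2 2\approx2.08$ falls to $6/\pi^2\approx0.61$.

**Theorem 7** *For every $\varepsilon>0$ there is a $c_0$ such that the following holds for each fixed $c\ge c_0$, all sufficiently large $n$, and $d=\lceil c\ln n\rceil$. Among sets of at most $n$ points in $\mathbb R^d$,*

*a) some set requires $n^{2-(6/\pi^2+\varepsilon)/c}$ edges in every order-embedding;*

*b) every set has a rendezvous dag with at most $n^{2-(6/\pi^2-\varepsilon)/c}$ edges.*

*Proof:* For a), fix $\theta>1$ and let $\gamma=6\theta/(\pi^2c)$. Let all the $X_j$ and $1-Y_j$ be independent, with distribution function $t^\gamma$ on $(0,1)$. Within $(0,1)^d$ let

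$$\mathcal X=\Big\{x:\prod_j(1-x_j)^{1+\gamma}\le\frac1n\Big\},\qquad\mathcal Y=\Big\{y:\prod_jy_j^{1+\gamma}\le\frac1n\Big\}.$$

For $w\in(0,1)^d$,

$$\Pr(X\in\mathcal X,\ X\le w)\le\frac1n\prod_j\int_0^{w_j}\frac{\gamma t^{\gamma-1}\,dt}{(1-t)^{1+\gamma}}=\frac1n\prod_j\Big(\frac{w_j}{1-w_j}\Big)^\gamma.$$

The corresponding bound for $Y$ has the reciprocal product, so one of the two is at most $1/n$. For any other $w$, one of the probabilities is 0. Thus Proposition 2 applies with $q=1/n$.

To estimate $p$, use the beta integral

$$E(1-X_j)^s=\frac{\Gamma(1+\gamma)\Gamma(1+s)}{\Gamma(1+\gamma+s)}$$

and the fact that $(\ln\Gamma)''(1)=\pi^2/6$. Its value at $s=\gamma$ is

$$\Pr(X_j\le Y_j)=\exp(-\pi^2\gamma^2/6+O(\gamma^3)).$$

Its logarithmic derivative there shows that, given $X_j\le Y_j$, the mean of $-\ln(1-X_j)$ is $\pi^2\gamma/6+O(\gamma^2)$. This exceeds $1/c$ when $c$ is large, and the same is true of $-\ln Y_j$.

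The coordinates remain independent given $X\le Y$. By the law of large numbers, the conditional probability that $X\in\mathcal X$ and $Y\in\mathcal Y$ tends to 1. Hence $p\ge n^{-(6\theta^2/\pi^2+O(1/c))/c}$. With $m=\lfloor n/2\rfloor$, Proposition 2 and Lemma 1 give a lower bound of $n^2p/(\ln n)^{O(1)}$. Taking $\theta$ close to 1 proves a).

For b), apply Proposition 3 to the rule in Lemma 8 with $\beta=\pi^2c/6$. Then $ac=\theta/2$, and the exponent of $n$ is

$$2-\frac{1-3e^{-\kappa}-\theta/2}{1+\theta\pi^2c/12}+o(1).$$

Take $\theta$ close to 1, then $\kappa$ large, then $c$ large. □

**Lemma 8** *For any $\theta>1$ and $\kappa\ge1$, and all sufficiently large $\beta$, there is a rule satisfying (2) with $a=\theta\pi^2/(12\beta)$ and $b=\theta\beta/2$.*

*Proof:* Let $\eta>0$ be small. Implied constants in this proof are absolute.

*Rescaling.* Only the order of the values matters, so assume $X$ and $Y$ are integers. Obtain $\tilde X$ by subtracting, and $\tilde Y$ by adding, independent uniform variables on $(0,1/2)$. Primes will denote the same construction when $X$ and $Y$ are drawn independently from their marginals. Let

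$$\Delta=\Pr(\tilde X'>\tilde Y'),\qquad\Lambda=\beta^2\Delta+\pi^2/6.$$

For $\beta_1\in[\beta/2,2\beta]$ and $\beta_2=\beta^2/\beta_1$, define

$$z(r)=\beta_2\Pr(\tilde Y\le r)-\beta_1\Pr(\tilde X>r),\qquad\xi=z(\tilde X),\quad\zeta=z(\tilde Y).$$

The function $z$ is continuous and nondecreasing, so $\xi\le\zeta$. Also, $\beta_1$ times the law of $\xi$ plus $\beta_2$ times the law of $\zeta$ is Lebesgue measure on $[-\beta_1,\beta_2]$.

Choose $r_0$ with $z(r_0)=0$, and let $v=\beta_1\Pr(\tilde X>r_0)=\beta_2\Pr(\tilde Y\le r_0)$. Writing $^+$ and $^-$ for positive and negative parts, integration gives

$$\beta_1E\xi^+=\beta^2\Pr(\tilde X'>\tilde Y',\ \tilde X'>r_0)-v^2/2,$$

$$\beta_2E\zeta^-=\beta^2\Pr(\tilde X'>\tilde Y',\ \tilde Y'<r_0)-v^2/2.$$

The union of these two events has probability $\Delta$ and their intersection has probability $v^2/\beta^2$. So $\beta_1E\xi^++\beta_2E\zeta^-=\beta^2\Delta$.

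Let $A=E\ln(1+e^\xi)$ and $B=E\ln(1+e^{-\zeta})$. Since $\ln(1+e^t)=t^++\ln(1+e^{-|t|})$ and $\int_{-\infty}^\infty\ln(1+e^{-|t|})\,dt=\pi^2/6$, we obtain

$$\beta_1A+\beta_2B\le\Lambda.$$

As $\beta_1+\beta_2\ge2\beta$, at least one of $A,B$ is at most $\Lambda/(2\beta)$. This holds for $A$ when $\beta_1=2\beta$ and for $B$ when $\beta_1=\beta/2$. By continuity we can fix $\beta_1$ so that

$$A,B\le\Lambda/(2\beta).\tag{6}$$

*The message.* Round $\xi,\zeta$ down to multiples $S,T$ of $\eta$, and let $F(t)=1/(1+e^{-t})$. Given $S=s$ and $T=t$, send

- the settled message $w$, for each multiple $w$ of $\eta$ with $s\le w<t$, with probability $\dfrac{F(w+\eta)-F(w)}{(1-F(s))F(t)}$;
- the open message $(s,t)$ with probability $e^{s-t}$.

The probabilities in the first item sum to $1-e^{s-t}$, so this is a distribution. There are $K=O(\beta^2/\eta^2)$ possible messages.

If $w$ can be sent both when $X=x$ and when $Y=y$, then $z(\tilde x)<w+\eta\le z(\tilde y)$ for some perturbations $\tilde x,\tilde y$. Thus $x-1/2<y+1/2$, so $x\le y$ and the label is valid. Let $\omega=\Pr(M\text{ open})$.

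*The left side of (2).* Since $S$ is independent of $Y$ given $X$, and $M$ is drawn from $(S,T)$,

$$I(M;Y\mid X)\le I(M;Y\mid X,S)\le H(M\mid S)-H(M\mid S,T).$$

This is at most $E\ln[\Pr(M\mid S,T)/u(M\mid S)]$ for any weights $u(\cdot\mid s)$ summing to at most 1. Give each settled $w\ge s$ the weight

$$(1-\eta/\beta)\frac{F(w+\eta)-F(w)}{1-F(s)},$$

and spread weight $\eta/\beta$ evenly over the open messages.

For an open message the logarithm is at most $O(\ln(\beta/\eta))$. For a settled one it is at most $2\eta/\beta+\ln(1+e^{-T})$, and $\ln(1+e^{-T})\le e^\eta\ln(1+e^{-\zeta})$. The bound for $I(M;X\mid Y)$ is symmetric, using $w<t$ and the denominator $F(t)$. By (6) and $\Lambda>1$, the left side of (2) is at most

$$(1+O(\eta))\frac{\Lambda}{2\beta}+\omega\bigl(\kappa+O(\ln(\beta/\eta))\bigr).\tag{7}$$

*The right side of (2).* Extend the message probabilities by 0 when $s>t$. Each is then a function of $s$ times a function of $t$. Averaging over the independent perturbations gives $\Pr(m\mid x,y)=f_m(x)g_m(y)$. By (1),

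$$\eta\omega-\rho=E\ln\frac{e^{\eta\mathbf 1[M\text{ open}]}f_M(X)g_M(Y)\Pr(M)}{\Pr(M\mid X)\Pr(M\mid Y)}.$$

We use a device of Zhang and Yeung, applied to combinatorial rectangles in [11]. This expectation depends only on the laws of $(X,M)$ and $(Y,M)$. It is therefore unchanged under the joint law $\Pr(x)\Pr(y)\Pr(m\mid x)\Pr(m\mid y)/\Pr(m)$. Applying $\ln t\le t-1$ under that law gives

$$\eta\omega-\rho\le\Pr(S'\le T')-1+(e^\eta-1)\omega',\qquad\omega'=E\bigl[\mathbf 1[S'\le T']e^{S'-T'}\bigr].$$

Since $\tilde X'>\tilde Y'$ implies $S'\ge T'$, we have $\Pr(S'\le T')-1\le-\Delta+\Pr(S'=T')$.

Each of $S,T$ takes any given value with probability at most $2\eta/\beta$. By (6), both $\Pr(S\ge0)$ and $\Pr(T<0)$ are $O(\Lambda/\beta)$. Hence $\Pr(S'=T')=O(\eta\Lambda/\beta^2)$.

Summing geometric series, the cases $S'\ge0$ and $T'<0$ each contribute $O(\Lambda/\beta)\cdot O(1/\beta)$ to $\omega'$. The case $S'<0\le T'$ contributes $O(1/\beta^2)$. Thus $\rho\ge\Delta+\eta\omega-O(\eta\Lambda/\beta^2)$, that is,

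$$(1-O(\eta))\Lambda\le\pi^2/6+\beta^2\rho-\beta^2\eta\omega.$$

For $\eta$ small enough in terms of $\theta$, it follows that (7) is at most

$$\theta\Big(\frac{\pi^2}{12\beta}+\frac{\beta\rho}{2}\Big)+\omega\Big(\kappa+O(\ln(\beta/\eta))-\frac{\beta\eta}{2}\Big).$$

The last term is nonpositive for large $\beta$, which proves (2). □

## 6 Final Comments

For fixed $d$, order-embeddings reduce the worst-case number of edges by a factor of nearly $n$. Theorems 4 and 7 show how much of that saving survives with logarithmically many variables. The lower bounds apply to every method that builds an order-embedding, but not to regression algorithms that avoid building one. The upper bounds give up the uniqueness of rendezvous vertices in [14], and we do not know whether these dags can be built in time close to their size.

The constant $\pi^2/6$ is the one that appears in the asymptotics of integer partitions. In one coordinate, the pairs with $x_j>y_j$ form a Young diagram. For the points in Theorem 7 a), as $\gamma\to0$ its rescaled boundary tends to $e^{-s}+e^{-t}=1$, the limit shape of a random partition [15].

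For real variables, the exact exponent at a given finite $c$ is not determined here. Nor is the optimal size for fixed $d\ge3$.
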